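# Restless Bandits: Indexability as a Commutation Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which transition rules make a restless project indexable whatever its rewards. For bounded rewards, a discount factor $\beta<1$ and any standard Borel state space, it is enough that the active and passive transition operators commute. It is even enough that their commutator have total-variation norm less than $(1-\beta)^2/\beta^2$, and this constant is best possible. For a finite state space a weakened form of commutation, testable by linear programming, is necessary and sufficient for the project to be indexable, with a unique index, under all rewards. This equivalence holds also for average reward in the unichain case and, in a uniform version, for discounted countable projects. By contrast, the optimality of index policies for all discounted rewards, in competition with static projects, extends to no finite project which moves when passive. Under a monotonicity condition the index is evaluated for a project which switches between two arbitrary random walks on the line.

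GITTINS INDEX; WHITTLE INDEX; INDEXABILITY; COMMUTING MARKOV OPERATORS; WIENER–HOPF FACTORISATION

## 1. Introduction

In the classical bandit problem one Markov project is operated at each step while the others stand still. Gittins and Jones (1974) showed that each project can be given an index, depending only on its own state, such that it is optimal to operate the project whose index is largest. Two facts are involved here: that the index exists, and that following it is optimal.

Whittle (1988) let a project move by one transition operator $P_1$ when active and by another, $P_2$, when passive. He took as index the subsidy for rest at which the two actions are equally good. This orders projects sensibly only if they are *indexable*: a rise in the subsidy must never turn rest into activity. He proved that static projects ($P_2=I$) are indexable, exhibited a restless one which is not, and asked for simple sufficient conditions.

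Much has been learnt since; see the review by Niño-Mora (2023). A finite project with given rewards can be tested numerically (Gast, Gaujal and Khun (2023)). Particular models have been settled through the threshold structure of their optimal policies (Liu and Zhao (2010), Dance and Silander (2019)). The general method of Niño-Mora (2001) requires a marginal workload to be positive over a family of policies, and this family has $2^N$ members for an $N$-state project if the rewards are left free. The explicit conditions known to us which leave the rewards free are special. They cover projects which merely slow down when passive (Glazebrook, Niño-Mora and Ansell (2002)), and projects which restart or nearly restart, have nearly equal $P_1$ and $P_2$, or are heavily discounted (Akbarzadeh and Mahajan (2022)).

We shall show that what matters about the identity operator is that it commutes with $P_1$. A discounted project is indexable for all bounded rewards whenever

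$$P_1P_2=P_2P_1, \tag{1}$$

that is, whenever work followed by rest leaves the state with the same distribution as rest followed by work. No ordering of the states is needed, and no monotonicity or convexity of the rewards.

For example, let a medical treatment have fixed but unknown characteristics, and let the state be their posterior distribution. Using the treatment yields one kind of observation. Leaving it aside yields another, such as reports from elsewhere. If observations are independent given the characteristics, both sides of (1) are the law of the posterior after one observation of each kind. So (1) holds for any prior and any two experiments.

Again, let the state be a vector of stock levels, with backlog allowed, which performs one random walk when production is on and another when it is off. Convolutions commute, so (1) holds in any dimension.

Finally, let a static project with operator $P$ have rewards which depend also on an independent Markov environment with operator $Q$. Then $P_1=P\otimes Q$ and $P_2=I\otimes Q$, and (1) holds once more.

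Section 3 proves the sufficiency of (1) and determines how far it may be violated. Section 4 proves the converse: for finite projects, a weak form of (1) is equivalent to indexability, with a unique index, under all rewards. In the finite discounted case the algebra of this equivalence was found in the theory of linear complementarity by Pang and Chandrasekaran (1985) and Morris and Lawrence (1989). We know of no earlier use of it for bandits. Section 5 determines what remains special to static projects, and Sections 6 and 7 treat particular projects.

Our results do not cover projects which are indexable only for special rewards. Nor do they bear on Whittle's conjecture of asymptotic optimality, for which see Weber and Weiss (1990).

## 2. The advantage of activity

The project has a standard Borel state space $\mathscr X$ and bounded measurable rewards $g_1,g_2$ in the active and passive phases. We call $(P_1,P_2)$ its *dynamics*, and write $A_k=I-\beta P_k$. Under a subsidy $\nu$ the optimality equation is

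$$\gamma+f=\max\,[\,g_1+\beta P_1f,\ \nu+g_2+\beta P_2f\,]. \tag{2}$$

In the *discounted case* $0<\beta<1$ and $\gamma=0$, and (2) has a unique bounded solution. By the *undiscounted case* we always mean that $\beta=1$, that $\mathscr X$ is finite, and that every deterministic stationary policy has a single recurrent class. Randomised stationary policies then have the same property, and (2) is soluble (Puterman (1994), Section 8.4).

Let $a(x,\nu)$, the *advantage*, be the first term in the brackets of (2) minus the second. With $a^\pm=\max(\pm a,0)$ we have

$$\gamma+A_1f=g_1+a^-,\qquad \gamma+A_2f=\nu+g_2+a^+. \tag{3}$$

*Definition.* The project is *indexable* if the resting set $\{x:a(x,\nu)\le0\}$ increases with $\nu$. It is *strictly indexable* if, in addition, $a(x,\cdot)$ has just one zero for each $x$; this zero is the *index* $\nu(x)$. The dynamics are *universally indexable* if the project is strictly indexable for all rewards. They are *uniformly indexable* if there is an $\varepsilon>0$ such that

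$$a(x,\nu)-a(x,\nu')\ge\varepsilon(\nu'-\nu)$$

for all rewards, all $x$ and all $\nu<\nu'$.

For large $|\nu|$ a constant action satisfies (2), so the resting set always runs from $\varnothing$ to $\mathscr X$. Since $a$ is continuous in $\nu$, uniform indexability implies universal indexability.

We now remove the rewards from the problem. Let $\mathscr L$ be the affine space of pairs

$$p=1-\gamma-A_2f,\qquad q=\gamma+A_1f, \tag{4}$$

where $f$ is any bounded function and $\gamma$ any constant. (If $\beta<1$ the constant can be absorbed in $f$.) Consider the policy which rests at $x$ with probability $\theta(x)$, and so has operator $P_\theta=(1-\theta)P_1+\theta P_2$. The equation

$$(1-\theta)q=\theta p \tag{5}$$

reads $\gamma+f=\theta+\beta P_\theta f$. This is the evaluation equation for the time which the policy spends at rest, so it determines exactly one pair in $\mathscr L$. Put $w_\theta=p+q$ for this pair, so that $p=(1-\theta)w_\theta$ and $q=\theta w_\theta$. In the discounted case

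$$w_\theta=1+\beta(P_2-P_1)T_\theta, \tag{6}$$

where $T_\theta$ is the expected discounted time at rest. This is the marginal workload of Niño-Mora (2001). We write $w_D$ and $T_D$ when $\theta$ is the indicator of a set $D$.

We shall use the following observation repeatedly. *If $p(x)$ and $q(x)$ nowhere have strictly opposite signs, then (5) holds for some $\theta$.* One takes $\theta=q/(p+q)$, with $0/0=0$.

**Proposition 1.** (i) *For any rewards and any $\nu<\nu'$ there is a $\theta$ such that $a(\cdot,\nu)-a(\cdot,\nu')=(\nu'-\nu)w_\theta$.*

(ii) *If $\mathscr X$ is finite or countable then $\inf_\theta w_\theta(x)=\inf_Dw_D(x)$.*

(iii) *For each $D$ there are rewards for which $\partial a/\partial\nu=-w_D$ near $\nu=0$.*

(iv) *Let $\mathscr X$ be finite. If $w_D(x)\le0$ for some $D$ and $x$, then for some rewards the project is not strictly indexable. If $w_D(x)<0$, then for some rewards it is not indexable.*

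*Proof.* (i) Let $a,a'$ be the two advantages. Subtracting the two versions of (3) shows that $(a^+-a'^+,\ a'^--a^-)/(\nu'-\nu)$ lies in $\mathscr L$. Its components never have opposite signs, and their sum is $(a-a')/(\nu'-\nu)$. (For $\nu=\nu'$ the same subtraction gives a solution of the homogeneous evaluation equation. Hence $a$ is uniquely defined in the undiscounted case also.)

(ii) Fix $\theta$ except at one state $y$. Take the pairs belonging to $\theta(y)=0$ and $\theta(y)=1$, and let $w^0,w^1$ be the corresponding values of $w_\theta(y)$. The combination of these pairs with weights $1-s$ and $s$ satisfies (5) away from $y$, and has

$$p(y)=(1-s)w^0,\qquad q(y)=sw^1. \tag{7}$$

Suppose $w^0w^1\le0$, and choose $\theta(y)$ so that $(1-\theta(y))w^1+\theta(y)w^0=0$. The difference of the two pairs then satisfies the homogeneous equation. So they coincide, and $w^0=w^1=0$. Thus $w^0$ and $w^1$ always have the same sign.

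It follows from (7) that every $\theta(y)\in[0,1]$ is matched by some $s\in[0,1]$, so that $w_\theta$ is a convex combination of its two extreme versions. Induction gives $w_\theta\ge\inf_Dw_D$ when $\theta$ is fractional at finitely many states. A pointwise limit, with dominated convergence, gives the general case.

(iii) Take $g_1=-1_D$ and $g_2=-1_{\mathscr X\setminus D}$. The policy $D$ then earns only the subsidy, and its evaluation gives $a=g_1-g_2-\nu w_D$. For small $|\nu|$ this has the signs which (2) requires.

(iv) Alter these rewards by setting $g_1(x)=g_2(x)=0$. For small $|\nu|$ use the policy $D\cup\{x\}$ if $\nu w_D(x)\ge0$, and $D\setminus\{x\}$ otherwise. By the proof of (ii) the sign of $w(x)$ is the same for both. So (2) is again satisfied, and $a(x,\nu)$ has the sign of $-\nu w_D(x)$. Both assertions follow. ∎

Finite dynamics are therefore universally indexable exactly when $\min_{D,x}w_D(x)>0$. Dropping the word 'strictly' from the definition would add only the boundary case in which this minimum is zero.

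## 3. Commutation implies indexability

Call an operator $B$ *regular* if it has the form

$$(B\phi)(x)=\phi(x)+\int[\phi(x)-\phi(y)]\,J(x,dy),$$

where $J$ is a non-negative kernel whose total mass is bounded by some $\Lambda$. On a finite space this just means a matrix with unit row sums and non-positive off-diagonal entries. One can write $B=(1+\Lambda)I-\Lambda K$ with $K$ Markov, so $B^{-1}$ is a Markov operator. It describes the jump process with rates $J$, run for an exponential time. In the discounted case $A_k/(1-\beta)$ is regular.

*Definition.* The dynamics *commute weakly* if there are regular operators $B_1,B_2$ such that

$$B_1(I-\beta P_2)=B_2(I-\beta P_1). \tag{8}$$

For $\beta<1$ this is the same as

$$A_2^{-1}B_1^{-1}=A_1^{-1}B_2^{-1}. \tag{9}$$

In words, a geometric spell of rest and a geometric spell of work can be brought to the same outcome by following each with a suitable Markov motion. Under (1) one may take $B_k=A_k/(1-\beta)$.

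The use of (8) is that it eliminates the value function and leaves an equation for the advantage alone.

**Proposition 2.** *In the discounted case, suppose that (8) holds with jump rates bounded by $\Lambda$. Then*

$$B_1a^+-B_2a^-=c-\nu,\qquad\text{where } c=B_2g_1-B_1g_2. \tag{10}$$

*Moreover, if bounded functions $a,a'$ and a constant $\eta\ge0$ satisfy*

$$B_1a^+-B_2a^-\ \ge\ B_1a'^+-B_2a'^-+\eta,$$

*then $a\ge a'+\eta/(1+\Lambda)$. Hence the dynamics are uniformly indexable, and a pointwise increase in $c$ cannot lower the index.*

*Proof.* Apply $B_2$ to the first equation of (3) and $B_1$ to the second. The left-hand sides then agree, which gives (10).

For the comparison put $p=a^+-a'^+$ and $q=a'^--a^-$. These never have opposite signs, their sum is $a-a'$, and

$$B_1p+B_2q\ge\eta. \tag{11}$$

We claim that

$$B_1p^-+B_2q^-\le0. \tag{12}$$

This is a form of Kato's (1972) inequality. At a state where $p,q\ge0$, both $p^-$ and $q^-$ vanish, so each term of (12) is non-positive. At a state $x$ where $p,q\le0$ we have $p^-(x)=-p(x)$, while $p^-\ge-p$ everywhere. Hence $(B_1p^-)(x)\le-(B_1p)(x)$. The same holds for $B_2$ and $q$, and (12) follows from (11).

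Now apply the positive operator (9) to (12), using its first form on the first term and its second form on the second. We obtain

$$A_2^{-1}p^-+A_1^{-1}q^-\le0.$$

The left-hand side is at least $p^-+q^-$. Thus $p,q\ge0$, and (11) gives $(1+\Lambda)(p+q)\ge\eta$. The final assertions follow on applying this to two instances of (10). ∎

For commuting dynamics the function in (10) is

$$c=\frac{(g_1+\beta P_1g_2)-(g_2+\beta P_2g_1)}{1-\beta}, \tag{13}$$

which measures the gain from working and then resting, rather than the reverse. For a static project with $g_2=0$ it is simply $g_1$. So $c$ stands to the Whittle index as the reward does to the Gittins index.

Commutation need not be exact. Define

$$\delta(x)=\sup_S|P_1P_2(x,S)-P_2P_1(x,S)|,\qquad \delta=\sup_x\delta(x).$$

**Proposition 3.** (i) *In the discounted case the dynamics are uniformly indexable if*

$$\delta<\left(\frac{1-\beta}{\beta}\right)^2. \tag{14}$$

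(ii) *For every $\beta<1$, and every $\delta\le1$ exceeding this bound, there is a four-state project with that value of $\delta$ which is not indexable.*

(iii) *In the undiscounted case a project satisfying (1) is indexable for all rewards.*

*Proof.* (i) Let $C^+-C^-$ be the Jordan decomposition of the kernel

$$A_1A_2-A_2A_1=\beta^2(P_1P_2-P_2P_1).$$

Each part has mass $\beta^2\delta(x)$ at $x$. We have

$$(A_1-C^+A_2^{-1})A_2=(A_2-C^-A_1^{-1})A_1.$$

Each bracket is the identity minus a non-negative kernel, and maps the constant function 1 to

$$\sigma(x)=1-\beta-\frac{\beta^2\delta(x)}{1-\beta}.$$

By (14), $\inf\sigma>0$. Division by $\sigma(x)$ therefore makes both brackets regular, and Proposition 2 applies.

(ii) From state 0 let activity lead to state 1 and rest to state 2. From state 1, in either phase, let the project go to state 3 with probability $\delta$ and otherwise to state 2. Let states 2 and 3 be absorbing. Then $\delta(0)=\delta$, and $\delta(x)=0$ elsewhere. For $D=\{1,3\}$, relation (6) gives

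$$w_D(0)=1-\beta-\frac{\beta^2\delta}{1-\beta}<0,$$

and Proposition 1(iv) applies.

(iii) Normalise $f$ to vanish at one state. The system $\gamma+f=\theta+\beta P_\theta f$ is then non-singular for $0<\beta\le1$, so $w_\theta$ is continuous in $\beta$. By part (i) and Proposition 1(ii), (iii), it is positive for $\beta<1$. It is thus non-negative at $\beta=1$, and Proposition 1(i) shows that $a$ is non-increasing in $\nu$. ∎

Since $\delta\le1$, condition (14) holds for all dynamics if $\beta<\frac12$. This known fact and the indexability of static projects are thus cases of one inequality.

## 4. Indexability implies commutation

**Proposition 4.** (i) *Let $\mathscr X$ be finite. In both the discounted and undiscounted cases, the dynamics are universally indexable if and only if they commute weakly.*

(ii) *Let $\mathscr X$ be countable. In the discounted case the dynamics are uniformly indexable if and only if they commute weakly.*

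*Proof of* (i). Suppose the dynamics universally indexable, so that $w_\theta>0$ for all $\theta$ by Proposition 1. Fix a state $x$. No pair in $\mathscr L$ can satisfy

$$p(x)\le0,\quad q(x)\le0,\qquad p(y)\ge0,\quad q(y)\ge0\quad(y\ne x).$$

For such a pair would satisfy (5) for some $\theta$, and would give $w_\theta(x)\le0$.

This is an inconsistent finite system of affine inequalities in $(f,\gamma)$. By Farkas' lemma there are therefore row vectors $u,v$, non-positive away from $x$, such that $up+vq=1$ identically on $\mathscr L$. Substituting (4), we find

$$u1=v1=1,\qquad uA_2=vA_1. \tag{15}$$

Taking $u$ and $v$ as the $x$th rows of $B_1$ and $B_2$ gives (8).

For the converse, Proposition 2 leaves only the undiscounted case. Relation (8) gives $B_1p+B_2q=1$ on $\mathscr L$. Hence, if $w_\theta\ge0$ at all states, then $w_\theta\ge1/(1+\Lambda)$ at all states. Since $w_\theta$ is continuous in $\theta$, the set of $\theta$ for which $w_\theta>0$ is both open and closed in $[0,1]^{\mathscr X}$. It contains $\theta=0$, for which $w_\theta=1$, and so is the whole cube. Proposition 1(i) completes the proof. ∎

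Sufficiency in part (ii) is Proposition 2. Necessity is proved in the Appendix.

Each row of (8) is the linear feasibility problem (15). So $N$ linear programmes in $2N$ variables decide universal indexability, in place of a check over $2^N$ policies.

In the finite discounted case (3) is a parametric linear complementarity problem with matrix $A_2A_1^{-1}$. Positivity of all the $w_D$ says that the vector of ones is an '$n$-step vector' for it, and (8) is a 'hidden Minkowski' factorisation of its transpose. These are the notions linked by Pang and Chandrasekaran (1985) and Morris and Lawrence (1989).

Exact commutation also has a converse. Call a project a *compound* if it consists of parts which are switched on and off together and otherwise move independently. Its operators are then tensor products, while its rewards may be any functions of the joint state. Call a part an *environment* if its two operators are equal.

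**Proposition 5.** *Let $\mathscr X$ be finite and $(\sqrt5-1)/2<\beta<1$. Every compound of finitely many copies of $(P_1,P_2)$ and a finite environment is indexable for all rewards if and only if $P_1P_2=P_2P_1$.*

*Proof.* Tensor products of commuting pairs commute, which gives sufficiency.

If (1) fails then $P_1\ne P_2$. Two proper subspaces cannot cover the positive orthant, so there is a rational probability vector $\pi$ with $\pi P_1\ne\pi P_2$ and $\pi P_1P_2\ne\pi P_2P_1$. Take $K$ copies, and as environment a clock which reads $0,1,2,3,3,\dots$. Let $x$ be a state with clock 0 in which the copies have empirical distribution $\pi$. Let $D$ consist of

- the states with clock 1 whose empirical distribution is nearer to $\pi P_1$ than to $\pi P_2$;
- the states with clock 2 whose empirical distribution is nearer to $\pi P_1P_2$ than to $\pi P_2P_1$.

Let $K\to\infty$ and use the law of large numbers. With probability tending to 1, the policy $D$ rests exactly twice after an active first step from $x$, and never after a passive one. By (6), $w_D(x)\to1-\beta-\beta^2<0$, and Proposition 1(iv) applies. ∎

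## 5. What is special to static projects

The passive rule $P_2=I$ ensures indexability whatever the active rule. We can list all the passive rules which do so.

**Proposition 6.** *Let $\mathscr X$ be finite. A passive operator $P_2$ makes the project indexable for all $P_1$, all rewards and all $\beta<1$ if and only if, for each $z$, $P_2(x,z)$ is the same for all $x\ne z$.*

*Proof.* The condition says that $P_2=\kappa I+1\pi$ for a scalar $\kappa$ and a non-negative row vector $\pi$. Then

$$A_1A_2=[(1-\beta\kappa)I-\beta(1-\beta)1\pi A_1^{-1}]\,A_1,$$

and division by $1-\beta$ gives (8).

Suppose instead that the condition fails at $z$. Make $z$ absorbing under $P_1$ and take $D=\mathscr X\setminus\{z\}$. Then $T_D$ is the expected discounted time taken by the passive chain to reach $z$. We claim that $T_D(x)<\beta T_D(y)$ for some $x,y\in D$ and some $\beta<1$.

If $z$ is inaccessible from some $y$, then $T_D(y)=1/(1-\beta)$. Any $x\in D$ with $P_2(x,z)>0$ then serves for $\beta$ near 1. Otherwise $T_D$ tends, as $\beta\uparrow1$, to the finite mean hitting time. This is not constant on $D$, since a constant value $m$ would force $P_2(x,z)=1/m$ throughout $D$. The claim again follows.

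Now put $P_1(x,y)=1$, which does not affect $T_D$. Then $w_D(x)=T_D(x)-\beta T_D(y)<0$. ∎

The existence of an index thus extends well beyond static projects. Its optimality does not. That it can fail is familiar; we show that it fails for *every* finite restless dynamics, however the index is defined. The device of a preference cycle follows the treatment of switching costs by Banks and Sundaram (1994).

Say that one project *precedes* another, in given states, if operating it is the only optimal first move when exactly one of the two must be operated at each step.

**Proposition 7.** *Let $\mathscr X$ be finite, $\beta<1$ and $P_2\ne I$. Then there are rewards and a state for this project, and two static projects, such that precedence among the three is cyclic. Hence no assignment of indices, each depending only on a project and its state, is optimal for all three pairs.*

*Proof.* For a state $y$ let $h(x)=E_x\beta^\tau$, where $\tau\ge0$ is the time at which the active chain first reaches $y$. Let $T=T_{\{y\}}$. Both $h$ and $T$ are positive multiples of the $y$th column of $A_1^{-1}$, and $(A_2T)(y)=1=h(y)$.

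If $A_2T=h$ for every $y$, then $A_2A_1^{-1}=A_1^{-1}\Delta$ with $\Delta$ diagonal. Applying both sides to the constant 1 gives $\Delta=(1-\beta)I$, and so $P_2=I$. We can therefore choose $y$ and $x\ne y$ such that the numbers

$$w=1-(A_2T)(x),\qquad w'=1-h(x)$$

differ. Since $w'>0$, there is an $\eta>0$ strictly between them.

Take $R>2/(1-\beta)$. Let $g_1(y)=-R$, with $g_1=0$ elsewhere. Let $g_2(y)=0$ and $g_2(x)=-\eta$, with $g_2=-R$ elsewhere. For $0<b\le2$ consider two static rivals: an *annuity*, which pays $b$ at every operation, and a *prize*, which pays $b$ at its first operation only.

Against either rival the value function lies in $[0,2/(1-\beta)]$, so the penalty $R$ is never incurred. Once the prize is spent it is also wrong to rest at $x$. Only the action at $x$ against an unspent rival is therefore in doubt.

The policy which rests our project only at $y$ has value $bT$ against the annuity and $bh$ against the prize. A single deviation at $x$ changes these values by $bw-\eta$ and $bw'-\eta$ respectively. If the change is negative, this policy is optimal and our project in state $x$ precedes the rival. If it is positive, this policy is not optimal, so the rival precedes our project.

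For all $b$ near 1 our project thus precedes one kind of rival and is preceded by the other. Give the former kind a slightly larger payment than the latter. Between an annuity and a prize, the one with the larger payment precedes. This closes the cycle. ∎

## 6. The Ehrenfest project

Let $\mathscr X=\{0,1,\dots,K\}$. When active the project moves from $x$ to $x-1$ with probability $\mu_x$. When passive it moves to $x+1$ with probability $\lambda_x$. Otherwise it stays where it is, and $\mu_0=\lambda_K=0$. Projects of this kind were studied by Glazebrook, Kirkbride and Ruiz-Hernandez (2006). Their operators do not usually commute, but (8) can be solved explicitly. Put $r=(1-\beta)/\beta$.

**Proposition 8.** *In the discounted case these dynamics are universally indexable if and only if*

$$\lambda_x\mu_x<(r+\lambda_{x-1})(r+\mu_{x+1})\qquad(0<x<K). \tag{16}$$

*Proof.* Fix $x$, and put $\alpha=\mu_x/(r+\lambda_{x-1})$ and $\alpha'=\lambda_x/(r+\mu_{x+1})$, with $\alpha=0$ if $x=0$ and $\alpha'=0$ if $x=K$. With $e_y$ the unit row vectors, let

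$$u=(1+\alpha)e_x-\alpha(1+\alpha')e_{x-1},\qquad v=(1+\alpha')e_x-\alpha'(1+\alpha)e_{x+1}.$$

Both have sum $1-\alpha\alpha'$. The vectors $uA_2$ and $vA_1$ are supported on $\{x-1,x,x+1\}$, agree at $x\pm1$, and have equal sums. They are therefore equal. Under (16), division by $1-\alpha\alpha'$ gives (15).

In any case $up+vq=1-\alpha\alpha'$ on $\mathscr L$. The pair belonging to $D=\{0,\dots,x-1\}$ has $p(x-1)=q(x)=q(x+1)=0$, so that $(1+\alpha)w_D(x)=1-\alpha\alpha'$. Hence (16) is necessary. ∎

After uniformisation, Whittle's Ehrenfest project has $\mu_x$ proportional to $x$ and $\lambda_x$ proportional to $K-x$, so it satisfies (16). He treated it, undiscounted, for a linear reward and by a continuous approximation. We see that it is indexable at every positive discount rate, for every reward.

## 7. The random-walk project

Let $x$ be real, and let phase $k$ add to it an independent step with an arbitrary fixed law. The dynamics commute, so the discounted index exists, and $c$ is given by (13).

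Start the walk of phase $k$ at zero and run it to an independent time $\tau$ with $\Pr(\tau=n)=(1-\beta)\beta^n$, $n\ge0$. Let $\overline S_k$ and $\underline S_k$ be its greatest and least values.

**Proposition 9.** *If $\beta<1$ and $c$ is non-decreasing, then the index is*

$$\nu(x)=E\,c(x+\overline S_1+\underline S_2), \tag{17}$$

*where $\overline S_1$ and $\underline S_2$ are independent.*

*Proof.* Put $B_k=A_k/(1-\beta)$, and define

$$(H_k\phi)(x)=E\phi(x+\overline S_k),\qquad (L_k\phi)(x)=E\phi(x+\underline S_k).$$

All these operators are convolutions, and so commute. The Wiener–Hopf factorisation (Feller (1971), Chapters XII and XVIII) states that the position of the walk at time $\tau$ is distributed as the sum of independent copies of $\overline S_k$ and $\underline S_k$. That is, $H_kL_k=B_k^{-1}$.

Also, $\overline S_k$ is the sum of a geometric number of independent ladder heights. So $H_k^{-1}$ is a multiple of the identity minus a convolution with a finite measure on $(0,\infty)$. Thus $(H_k^{\pm1}\phi)(x)$ involves only the values of $\phi$ on $[x,\infty)$. Similarly $(L_k^{\pm1}\phi)(x)$ involves only those on $(-\infty,x]$.

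Fix $x$ and take $\nu=\nu(x)$, so that $a(x)=0$. For $z>0$ the translate $a(\cdot+z)$ satisfies (10) with $c$ replaced by $c(\cdot+z)\ge c$. Proposition 2 then shows that $a$ is non-decreasing. Hence $a^+$ vanishes on $(-\infty,x]$ and $a^-$ on $[x,\infty)$.

Applying $H_1L_2$ to (10), we obtain

$$L_1^{-1}L_2a^+-H_2^{-1}H_1a^-=H_1L_2c-\nu.$$

Both terms on the left vanish at $x$, which gives (17). ∎

For a static project with $g_2=0$, formula (17) becomes $Eg_1(x+\overline S_1)$. This is the known form of the Gittins index; see Kaspi and Mandelbaum (1995) for Lévy processes. For $P_1=P_2$ it becomes $g_1-g_2$, as it should.

If the steps are integrable, the formula also covers a Lipschitz $g_2$ with $g_1-g_2$ bounded. For subtracting $A_kg_2/(1-\beta)$ from $g_k$ then makes both rewards bounded, and changes neither $a$ nor $c$.

For instance, let $x$ be a backlog with a convex Lipschitz cost $h$. Let it rise by a demand $\xi$ in each period, and fall by a batch $\zeta\ge0$ in each active period. Then

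$$c(x)=\frac{\beta}{1-\beta}\,E[h(x+\xi)-h(x+\xi-\zeta)],$$

which is non-decreasing. So (17) gives the index for arbitrary integrable demands and batches.

## Appendix: Proof of necessity in Proposition 4(ii)

Suppose the dynamics uniformly indexable with constant $\varepsilon$. By Proposition 1(ii), (iii), $w_\theta\ge\varepsilon$ for all $\theta$. Take $\gamma=0$ in (4), and fix a state $x$.

We first show that

$$p(y),q(y)\ge0\ \text{ for all } y\ne x\quad\text{implies}\quad\max[p(x),q(x)]\ge\varepsilon/2. \tag{18}$$

Choose $\theta$ away from $x$ so that (5) holds there. Form the combination (7) at the state $x$, with the real number $s$ for which $sw^1=q(x)$. Its difference from $(p,q)$ satisfies the homogeneous evaluation equation with $\theta(x)=0$, and so vanishes. Thus $p(x)=(1-s)w^0$. One of $s$ and $1-s$ is at least $\frac12$, and (18) follows.

The box $0\le f\le1/(1-\beta)$ is convex and compact in the product topology. Each $p(y)$ and $q(y)$ is a continuous affine function on it, by dominated convergence. By (18), the inequalities

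$$p(x)\le\varepsilon/3,\quad q(x)\le\varepsilon/3,\qquad p(y)\ge0,\quad q(y)\ge0\quad(y\ne x)$$

have no solution in the box. So some finite subset of them has none. Separation in finite dimensions now gives numbers $s_1,s_2\ge0$ and finitely supported row vectors $\lambda,\mu\ge0$ such that

$$\ell(f):=s_1p(x)+s_2q(x)-\lambda p-\mu q>(s_1+s_2)\varepsilon/3$$

throughout the box. The choice $f=0$, for which $p=1$ and $q=0$, shows that $s_1+s_2>0$. We normalise this sum to 1.

Write $\ell(f)=\ell(0)+\rho f$, where $\rho=\rho^+-\rho^-$ is a summable row vector. Let $\sigma\ge\varepsilon/3$ be the minimum of $\ell$ on the box. For every bounded $f$ we then have

$$\ell(f)=\sigma+\rho^+f+\rho^-\Big(\frac1{1-\beta}-f\Big)=\sigma+\rho^+A_1^{-1}q+\rho^-A_2^{-1}p.$$

Thus $up+vq=1$ on $\mathscr L$, where

$$u=\frac{s_1e_x-\lambda-\rho^-A_2^{-1}}{\sigma},\qquad v=\frac{s_2e_x-\mu-\rho^+A_1^{-1}}{\sigma}.$$

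As before, this identity implies (15). The vectors $u$ and $v$ are summable and non-positive away from $x$, and their entries at $x$ are at most $3/\varepsilon$. They are therefore the $x$th rows of regular operators, with $\Lambda\le3/\varepsilon$, which satisfy (8). ∎
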